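# Orbit complexity, local entropy and random points without compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galatolo, Hoyrup and Rojas proved that on a compact computable probability space, the orbit of a Martin-Löf random point under an ergodic endomorphism has complexity equal to the entropy. We determine how far compactness can be weakened. A non-atomic computable probability space has this property for all its ergodic endomorphisms if and only if $-\log\mu(B(x,\epsilon))$ is integrable for every $\epsilon>0$. If the condition fails, every non-atomic computable ergodic system of finite computable entropy $h$ has a computably isomorphic copy on the space whose random orbits have infinite upper complexity and lower complexity $h+c$. Here $c$ is any prescribed non-negative computable real, or infinity.

We also prove a smooth, non-effective version. On a connected complete Riemannian manifold of dimension at least two, with a smooth positive probability density failing the condition, every ergodic diffeomorphism of finite entropy $h$ has a smooth measure-preserving conjugate with any prescribed lower Brin–Katok entropy in $[h,\infty]$. This happens already on the Euclidean plane, with $h=0$.

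**Contents.** 1. Introduction. 2. Preliminaries. 3. Orbit complexity vs local entropy. 4. Prescribing the local entropy. 5. Computable systems. 6. Smooth systems.

## 1. Introduction

The entropy of an ergodic system measures the information it produces when observed through finite partitions. On a metric space there is another natural kind of observation, in which the position is recorded at each time up to an error $\epsilon$. On a compact space such an observation has finitely many outcomes, and the two kinds lead to the same rate. For the Kolmogorov complexity of orbits this is due to Brudno [Bru83] and White [Whi93]. For the measure of Bowen balls it is the local entropy formula of Brin and Katok [BK83].

Galatolo [Gal00] extended orbit complexity to computable metric spaces which need not be compact. Galatolo, Hoyrup and Rojas [GHR10] then compared the upper and lower orbit complexities $\overline{\mathcal K}(x,T)$ and $\underline{\mathcal K}(x,T)$ with entropy, and with a symbolic complexity $\mathcal K_\mu(x,T)$ defined through computable partitions.

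**Theorem** (Galatolo, Hoyrup, Rojas). *Let $T$ be an ergodic endomorphism of a computable probability space $(X,\mu)$, and $x$ a random point. Then $\mathcal K_\mu(x,T)=h_\mu(T)$. If $X$ is compact, then also $\overline{\mathcal K}(x,T)=h_\mu(T)$.*

Only the second assertion assumes compactness. We ask on which spaces it remains true, and how it fails on the others. The answer depends on the condition

$$
\int-\log\mu(B(x,\epsilon))\,d\mu(x)<\infty\quad\text{for every }\epsilon>0. \tag{F}
$$

Equivalently, $X$ has countable partitions of finite entropy and arbitrarily small diameter. That is, its $\epsilon$-entropy in the sense of [PRR67] is finite at every scale. Sufficiency of (F) follows quickly from classical results.

**Theorem** (3.2.2). *If a computable probability space satisfies (F), then $\underline{\mathcal K}(x,T)=\overline{\mathcal K}(x,T)=h_\mu(T)$ for every ergodic endomorphism $T$ and every random point $x$.*

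Our main result is a converse in which the space, the measure, the isomorphism class of the dynamics and the size of the error are all prescribed.

**Theorem** (5.1). *Let $(X,\mu)$ be a non-atomic computable probability space failing (F). Let $S$ be an ergodic endomorphism of a non-atomic computable probability space, with finite computable entropy $h$. Let $c$ be a non-negative computable real or $\infty$. Then $(X,\mu)$ has an endomorphism $T$, computably isomorphic to $S$, such that at every random point*

$$
\mathcal K_\mu(x,T)=h,\qquad \underline{\mathcal K}(x,T)=h+c,\qquad \overline{\mathcal K}(x,T)=\infty .
$$

*Given a computable non-decreasing unbounded function $g$, one can also arrange that $n$ steps of a random orbit, at any fixed precision, have complexity at most $n\,g(n)$ for large $n$.*

Thus (F) is the exact replacement for compactness, for both the upper and the lower complexity. The maps in this theorem are computable on a set of full measure, as in [GHR10], and may be discontinuous. Discontinuity is not the cause of the failure. At random points the two orbit complexities equal the lower and upper Brin–Katok local entropies (Proposition 3.1.2), and for these we prove:

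**Theorem** (6.1). *Let $M$ be a connected complete Riemannian manifold of dimension at least two, and $\mu$ a probability measure with smooth positive density failing (F). Let $S$ be an ergodic $\mu$-preserving $C^\infty$ diffeomorphism of finite entropy $h$, and let $c\in[0,\infty]$. Then some conjugate of $S$ by a $\mu$-preserving $C^\infty$ diffeomorphism has lower local entropy $h+c$ and infinite upper local entropy.*

We claim neither computability nor the bound $n\,g(n)$ for the smooth examples.

The closest earlier results are the following. Pitskel' [Pit71] showed that finite entropy of a countable partition is close to necessary in the pointwise Shannon–McMillan–Breiman theorem. This corresponds to a discrete observation. On complete Riemannian manifolds, Riquelme [Riq18, Theorem 2.10], following Ledrappier, proved that the lower local entropy of an ergodic Lipschitz map is its entropy. Lian and Zhang [LZ26, Theorem 1.3] obtained the full Brin–Katok formula for $C^1$ maps when $\log^+\sup_{B(x,1)}\|DT\|$ is integrable. They also constructed a diffeomorphism of one specially built surface with finite entropy and infinite *upper* local entropy [LZ26, Theorem 6.1].

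Theorem 6.1 shows that the *lower* formula fails too, by any prescribed amount. It applies to every finite-entropy ergodic diffeomorphism, on every manifold with density as above for which (F) does not exclude a failure.

The idea is as follows. When (F) fails, $X$ contains sets of tiny measure made of very many well separated pieces. We make orbits choose among these pieces in a way that looks independent for a long but finite time. The choices add complexity at a prescribed rate and add no entropy. Before one family of sets stops contributing, a rarer family takes over. To obtain the exact value $h+c$, we also group in time the visits to the uncontrolled part of the space, so that most orbit segments of a chosen length miss it.

## 2. Preliminaries

Throughout, $(X,d)$ is complete and separable, $\mu$ is a Borel probability measure, and logarithms are in base 2. Ergodic maps are understood to be Borel and measure-preserving. For a partition $\xi$ we write $\xi^n=\bigvee_{j<n}T^{-j}\xi$. The *$\xi$-name* of length $n$ of $x$ lists the atoms containing $x,\dots,T^{n-1}x$. The distance between two probability laws is the supremum of their differences on events.

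### 2.1. Computable probability spaces

We use the definitions of [GHR10, HR09]. A computable metric space has a dense sequence of *ideal points* $s_i$ with uniformly computable distances. An *ideal ball* has an ideal centre and a rational radius. An *r.e. open set* is a recursively enumerable union of ideal balls, and its complement is *effectively closed*. The measure $\mu$ is computable if the measures of r.e. open sets are uniformly lower semi-computable.

A *morphism* is a measure-preserving map which is computable on a constructive $G_\delta$ of full measure. An *isomorphism* is a morphism which has, almost everywhere, an inverse morphism. "Random" means Martin-Löf random. We need two facts.

**(R1)** Random points belong to every r.e. open set of full measure, and morphisms send random points to random points [HR09].

**(R2)** Under an ergodic endomorphism, the orbit of a random point meets every effectively closed set of positive measure. This extension of Kučera's theorem is proved in [BDHMS12].

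### 2.2. Orbit complexity and local entropy

With $K$ denoting prefix complexity, put

$$
\mathcal K_n(x,\epsilon)=\min\{K(i_0,\dots,i_{n-1}) : d(s_{i_j},T^jx)<\epsilon\text{ for }j<n\}.
$$

The orbit complexities are

$$
\underline{\mathcal K}(x,T)=\lim_{\epsilon\to0}\liminf_n\frac{\mathcal K_n(x,\epsilon)}n,\qquad
\overline{\mathcal K}(x,T)=\lim_{\epsilon\to0}\limsup_n\frac{\mathcal K_n(x,\epsilon)}n .
$$

Already at fixed $\epsilon$, these rates do not change when $x$ is replaced by $Tx$.

Let $d_n(x,y)=\max_{j<n}d(T^jx,T^jy)$, let $B_n(x,\epsilon)$ be the open $d_n$-ball, and put

$$
I_n(x,\epsilon)=-\log\mu(B_n(x,\epsilon)).
$$

We have $I_{n+1}(x,\epsilon)\ge I_n(Tx,\epsilon)$. So for ergodic $T$, the lower and upper limits of $I_n(x,\epsilon)/n$ are almost everywhere constant. The limits of these constants as $\epsilon\to0$ are the *local entropies* $\underline h^{\rm loc}(T)$ and $\overline h^{\rm loc}(T)$.

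**Lemma 2.2.1.**

(a) *The set $\{I_n(\cdot,\epsilon)\le t\}$ is covered by at most $2^t$ balls $B_n(z,2\epsilon)$.*

(b) *If $V$ is a union of at most $2^t$ Borel sets of $d_n$-diameter less than $\epsilon$, then $\mu(V\cap\{I_n(\cdot,\epsilon)>t+s\})\le2^{-s}$.*

*Proof.* For (a), take a maximal subset with mutual $d_n$-distances at least $2\epsilon$. The $\epsilon$-balls around its points are disjoint and have measure at least $2^{-t}$. For (b), each of the given sets which meets $\{I_n>t+s\}$ has measure at most $2^{-t-s}$. ∎

### 2.3. Cells

A set is *almost decidable* if it and its complement agree, up to null sets, with r.e. open sets. Such sets have computable measure. They are effectively closed under Boolean operations and under preimages by morphisms. There is a computable basis $(B^i)$ of almost decidable balls with ideal centres [GHR10, Section 3.1].

A *cell* is an almost decidable set of positive measure. Inclusions between cells, and partitions into cells, are understood modulo null sets. A cell is *$r$-small* if it is given with an ideal ball of radius $r$ containing it. The centre of this ball is the *centre* of the cell.

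**Lemma 2.3.1.** *Suppose $\mu$ is non-atomic. One can computably split a cell $A$:*

(a) *into finitely many cells whose measures are given positive computable reals with sum $\mu(A)$;*

(b) *into an infinite sequence of $r$-small cells, for a given rational $r>0$, the first having measure as small as desired.*

*Proof.* The function $u=\sum_i3^{-i}1_{B^i}$ is injective and is computable on a constructive $G_\delta$ of full measure. Its law under $\mu(\cdot\mid A)$ is computable and non-atomic, so its distribution function $F$ is computable. The variable $F\circ u$ is uniform on $A$. Preimages of consecutive intervals give (a), and also splittings into infinitely many cells.

For (b), make the balls $B^i$ of radius less than $r$ disjoint, and intersect them with $A$. Enumerate the resulting sets of positive measure. Split the first into infinitely many cells, and interleave the two lists. ∎

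Two finite partitions of two spaces are *matched* if a measure-preserving bijection between their atoms is given. Corresponding atoms are *partners*.

**Lemma 2.3.2.** *Let $(\beta_k)$ and $(\gamma_k)$ be computable refining sequences of finite partitions into cells of $(X,\mu)$ and $(Y,\nu)$. Suppose they are computably matched, compatibly with inclusions. Suppose also that at level $k$ we can compute a family of pairs of partners which are $2^{-k}$-small on both sides, and whose total measure tends to 1. Then there is an isomorphism $\Phi:Y\to X$ sending each atom to its partner.*

*Proof.* Represent the atoms by r.e. open sets. Let $D$ consist of the points of $\operatorname{supp}\nu$ which are covered by every $\gamma_k$ and lie in one of the specified small atoms for infinitely many $k$. The support is the intersection, over $j$, of the unions of ideal balls of positive measure and radius less than $2^{-j}$. Hence $D$ is a constructive $G_\delta$ of full measure.

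A point $y\in D$ lies in exactly one atom of each $\gamma_k$, and these atoms are nested. Let $A_k$ be their partners. The supports of the measures $\mu|_{A_k}$ are nested non-empty closed sets with diameters tending to zero. Define $\Phi(y)$ to be their common point. The centres of the specified small $A_k$ approximate it within $2^{-k}$, so $\Phi$ is computable on $D$. Integrating bounded Lipschitz functions atom by atom shows that $\Phi$ sends $\nu$ to $\mu$.

An open atom of $\beta_k$ containing $\Phi(y)$ meets $A_k$ in positive measure, and so equals $A_k$. Thus $\Phi$ sends atoms to their partners. The symmetric construction gives a morphism in the other direction. Both compositions preserve all atoms, so they are the identity almost everywhere. ∎

## 3. Orbit complexity vs local entropy

### 3.1. Random points

We first reduce statements about all random points to almost everywhere statements. The method is the usual comparison between complexity and measure. Let $T$ be an ergodic endomorphism, and let $D$ be a constructive $G_\delta$ of full measure on which its iterates are uniformly computable.

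**Lemma 3.1.1.** *For a random point $x$ and a rational $\epsilon>0$,*

$$
I_n(x,2\epsilon)\le\mathcal K_n(x,\epsilon)+O(1),\qquad
\mathcal K_n(x,6\epsilon)\le I_n(x,\epsilon)+O\big(\log(1+n+I_n(x,\epsilon))\big).
$$

*Proof.* For a word $w=(i_0,\dots,i_{n-1})$, let

$$
U(w,r)=\{y\in D:d(T^jy,s_{i_j})<r\text{ for }j<n\}.
$$

Define $\overline U(w,r)$ in the same way with weak inequalities. For rational $r$, the measure of the first set is lower semi-computable and that of the second is upper semi-computable.

The union of the sets $U(w,\epsilon)$ for which $\mu(\overline U(w,\epsilon))<2^{-K(w)-m}$ is r.e. open in $D$, uniformly in $m$. Its measure is at most $2^{-m}$. So $x$ avoids it for some $m$. If $x\in U(w,\epsilon)$, then $\overline U(w,\epsilon)\subseteq B_n(x,2\epsilon)$. This gives the first inequality.

For the second, fix $n,m$ and enumerate the words of length $n$ with $\mu(U(w,2\epsilon))>2^{-m}$. Compare words by the maximal distance between corresponding ideal points. We can computably keep or discard each word so that kept words are more than $4\epsilon$ apart, and each discarded word is within $5\epsilon$ of a kept one. The sets $U(w,2\epsilon)$ of kept words are disjoint. Hence at most $2^m$ words are kept, each of complexity at most $m+O(\log(1+m+n))$.

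Take $m=\lfloor I_n(x,\epsilon)\rfloor+1$ and any $w$ with $x\in U(w,\epsilon)$. Then $U(w,2\epsilon)\supseteq B_n(x,\epsilon)\cap D$, so $w$ is enumerated. Thus $x\in U(w',6\epsilon)$ for some kept word $w'$. ∎

**Proposition 3.1.2.** *At every random point, $\underline{\mathcal K}(x,T)=\underline h^{\rm loc}(T)$ and $\overline{\mathcal K}(x,T)=\overline h^{\rm loc}(T)$.*

*Proof.* For rationals $q,\epsilon$ and an integer $N$, the following sets are effectively closed in $D$:

$$
\begin{aligned}
P&=\{y\in D:\mu\{z:d_n(y,z)\le\epsilon\}\ge2^{-qn}\text{ for all }n\ge N\},\\
P'&=\{y\in D:\mu(B_n(y,\epsilon))\le2^{-qn}\text{ for all }n\ge N\}.
\end{aligned}
$$

By (R1) and (R2), each has positive measure if and only if it meets the orbit of $x$. We combine this with Lemma 3.1.1.

If $q>\overline h^{\rm loc}(T)$, then for every $\epsilon$ some $N$ gives $\mu(P)>0$. An iterate of $x$ lies in $P$, so $\limsup_n\mathcal K_n(x,12\epsilon)/n\le q$. Conversely, if $q>\overline{\mathcal K}(x,T)$, then for every $\epsilon$ some $N$ gives $x\in P$. Then $\mu(P)>0$, so $\limsup_nI_n(\cdot,2\epsilon)/n\le q$ almost everywhere.

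If $q<\underline h^{\rm loc}(T)$, then $\mu(P')>0$ for some $\epsilon,N$. An iterate of $x$ lies in $P'$, so $\underline{\mathcal K}(x,T)\ge q$. Conversely, if $q<\underline{\mathcal K}(x,T)$, then $x\in P'$ for some $\epsilon,N$. Then $\mu(P')>0$, so $\underline h^{\rm loc}(T)\ge q$. ∎

### 3.2. Spaces satisfying (F)

The next lemma is the Hamming-ball argument of [Kat80, BK83], in a form we shall use twice.

**Lemma 3.2.1.** *Let $T$ be ergodic, $\xi$ a finite partition and $\delta>0$. There are sets $G_n$ such that almost every point lies in all but finitely many $G_n$, and the following holds for all small $\epsilon$. For every $n$ and $z$, the atoms of $\xi^n$ meeting $G_n\cap B_n(z,2\epsilon)$ have total measure at most $2^{-(h_\mu(T,\xi)-\delta)n}$.*

*Proof.* Choose $\theta>0$ so that, for all $n$, a Hamming ball of radius $2\theta n$ contains at most $2^{\delta n/2}$ names of length $n$. Choose compact subsets of the atoms whose union $L$ has measure greater than $1-\theta$. Let $4\epsilon$ be less than their mutual distances.

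Let $G_n$ consist of the points $x$ which have at most $\theta n$ of their first $n$ iterates outside $L$ and satisfy

$$
\mu(\xi^n(x))\le2^{-(h_\mu(T,\xi)-\delta/2)n}.
$$

The first assertion follows from the Birkhoff and Shannon–McMillan–Breiman theorems. The names of two points of $G_n\cap B_n(z,2\epsilon)$ differ in at most $2\theta n$ places, which gives the second. ∎

**Theorem 3.2.2.** *If (F) holds, then $\underline h^{\rm loc}(T)=\overline h^{\rm loc}(T)=h_\mu(T)$ for every ergodic $T$. If moreover $T$ is an endomorphism of a computable probability space, both orbit complexities equal $h_\mu(T)$ at every random point.*

*Proof.* By Lemmas 2.2.1(a) and 3.2.1,

$$
\mu\big(G_n\cap\{I_n(\cdot,\epsilon)\le(h_\mu(T,\xi)-2\delta)n\}\big)\le2^{-\delta n}.
$$

The Borel–Cantelli lemma gives $\underline h^{\rm loc}(T)\ge h_\mu(T)$.

Now fix $\epsilon$. By (F), $N=\lceil I_1(\cdot,\epsilon)\rceil$ is integrable, so its distribution has finite entropy $H(N)$. By Lemma 2.2.1(a), we can cut each set $\{N=m\}$ into at most $2^m$ pieces, each contained in a ball of radius $2\epsilon$. The resulting partition $\eta$ satisfies

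$$
H(\eta)\le H(N)+\int N\,d\mu<\infty,\qquad \eta^n(x)\subseteq B_n(x,4\epsilon).
$$

For countable partitions of finite entropy, $-\frac1n\log\mu(\eta^n(x))$ tends almost everywhere to $h_\mu(T,\eta)\le h_\mu(T)$ [Chu61]. Hence $\overline h^{\rm loc}(T)\le h_\mu(T)$. The last assertion follows from Proposition 3.1.2. ∎

## 4. Prescribing the local entropy

In this section $\mu$ is non-atomic and (F) fails. Fix a rational $\rho\in(0,1]$ such that

$$
\int-\log\mu(B(x,5\rho))\,d\mu(x)=\infty, \tag{1}
$$

and put $r_k=2^{-k}\rho$ for $k\ge1$. Fix also a sequence of positive rationals $c_k$.

The section will be used in two settings. In the computable setting, the spaces, the maps and the sequence $(c_k)$ are computable, and all constructions are uniformly effective. In the other there is no computability assumption. A cell is then any Borel set of positive measure, and any dense sequence serves as the ideal points. The proofs are the same.

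### 4.1. Combs and layouts

**Definition 4.1.1.** A *comb of order* $a\ge1$ is a union $E$ of $2^a$ cells of equal measure, called its *teeth*, which are $\rho$-small and have centres more than $3\rho$ apart. Its *weight* is $a\,\mu(E)$.

Points in different teeth are more than $\rho$ apart. In particular, no comb is contained in an $r_k$-small cell.

**Definition 4.1.2.** A *$k$-layout* is a finite partition of $X$ into cells of three kinds:

- *plain atoms*, which are $r_k$-small and have total measure greater than $1-2^{-k}$;
- combs with $r_k$-small teeth, of total weight $c_k$;
- *tailed atoms* $C\cup R$, where $C$ and $R$ are disjoint cells, the *head* $C$ is $r_k$-small, and the *tail* $R$ satisfies $\mu(R)<2^{-k-1}\mu(C\cup R)$.

The failure of (F) is used only in the following lemma.

**Lemma 4.1.3.** *Every finite partition $\pi$ into cells is refined by a $k$-layout.*

*Proof.* Split the atoms of $\pi$ into $r_k$-small cells $A_1,A_2,\dots$, with centres $z_i$. Fix an integer $a_0>2^{k+1}c_k$. Call a *plan* a finite list of pairs $(J,t)$ with these properties:

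- $J$ is a set of $2^a$ indices for some $a\ge a_0$, whose cells lie in one atom of $\pi$ and have centres more than $3\rho$ apart;
- $t$ is a positive rational;
- for each $i$, the sum of the $t$ over the pairs with $i\in J$ is less than $\mu(A_i)$.

The weight of the plan is $\sum a2^at$. Being a plan is semi-decidable. We show that plans of arbitrarily large weight exist.

Put $q_i=\sum\{\mu(A_j):d(z_i,z_j)\le3\rho\}$. Then $q_i\le\mu(B(x,5\rho))$ for almost every $x\in A_i$. By (1), the series $\sum\mu(A_i)\log(1/q_i)$ diverges over the cells of some atom of $\pi$. Let $F_a$ be the set of indices in this atom with $4^{-a-1}<q_i\le4^{-a}$, and put $w_a=\sum_{i\in F_a}\mu(A_i)$. Then $\sum_aaw_a=\infty$.

Fix $a\ge a_0$. Give finitely many indices $i\in F_a$ positive rational budgets less than $\mu(A_i)$, with total at least $w_a/2$. While the remaining total exceeds $2^{-a}$, we can greedily choose a set $J$ of $2^a$ indices with positive budgets and centres more than $3\rho$ apart. Indeed, each choice excludes indices of total budget at most $4^{-a}$. Let $t$ be the least budget in $J$. Record $(J,t)$, and subtract $t$ from each budget in $J$.

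Each step exhausts a budget, so the procedure stops. The recorded pairs have weight at least $a(w_a/2-2^{-a})$. The sets $F_a$ are disjoint, so combining finitely many values of $a$ gives plans of arbitrarily large weight.

Search for a plan of weight at least $c_k$, and scale its numbers $t$ to make the weight exactly $c_k$. For each $(J,t)$, cut a tooth of measure $t$ from every $A_i$ with $i\in J$, keeping all teeth disjoint. This gives combs of total weight $c_k$ and total measure at most $c_k/a_0<2^{-k-1}$.

What remains of an atom $P\in\pi$ is a cell. Split it into $r_k$-small cells $C_1,C_2,\dots$ with $\mu(C_1)<2^{-k-2}\mu(P)$. Choose $p$ so that $R=\bigcup_{i>p}C_i$ has measure less than $2^{-k-1}\mu(C_1)$. Declare $C_1\cup R$ tailed and $C_2,\dots,C_p$ plain. The tailed atoms have total measure less than $2^{-k-1}$, as required. ∎

### 4.2. A criterion

Let $\beta_k$ be a $k$-layout. Let $R_k$ be the union of its tails. Let $a_k$ be the function equal to $a$ on each comb of order $a$ and to zero elsewhere, so that $\int a_k\,d\mu=c_k$. Cutting the combs into their teeth gives a partition $\beta_k^*$. Separating also the heads from the tails gives a partition $\beta_k^+$.

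Given $T$, write $\Sigma_na_k=\sum_{j<n}a_k\circ T^j$. The *ideal law* of a $\beta_k^*$-name is obtained by drawing the $\beta_k$-name with its true law, and then choosing a tooth uniformly and independently at each visit to a comb.

We consider positive integers $p_k,m_k,n_k$, always chosen so that $(m_k)$ and $(n_k)$ are strictly increasing, $m_k\ge2kp_k\max a_k$ and $n_k\ge k^2$. For a map $T$ of finite entropy $h$, we impose four conditions.

**(A$_k$)** $\ \|\Sigma_{p_k}a_k/p_k-c_k\|_1\le2^{-k}/(2k)$.

**(B$_k$)** Some union of at most $2^{(h+1/k)n_k}$ atoms of $\beta_k^{n_k}$, on which $\Sigma_{n_k}a_k\le(c_k+1/k)n_k$, has measure at least $1-2^{-k}$.

**(C$_k$)** $\ \mu\big(\bigcup_{j<n_k}T^{-j}R_k\big)\le2^{-k+1}$.

**(D$_k$)** The law of the $\beta_k^*$-name of length $m_{k+1}$ is within $2^{-k}$ of the ideal law.

Each is a closed condition on the law of a $\beta_k^+$-name of finite length. We say it holds *strictly* if the bound on the norm, measure or distance is strict. Strict conditions survive small changes of that law.

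**Proposition 4.2.1.** *Let $T$ be ergodic with finite entropy $h$. Suppose that for every $k$, the layout $\beta_{k+1}$ refines $\beta_k^+$ and the four conditions hold. Then*

$$
\underline h^{\rm loc}(T)=h+\liminf_kc_k,\qquad \overline h^{\rm loc}(T)\ge\limsup_kc_k .
$$

*Proof of the upper bound on $\underline h^{\rm loc}$.* Take the points of the set in (B$_k$) whose first $n_k$ iterates avoid $R_k$. They form a set of measure at least $1-3\cdot2^{-k}$. They have at most $2^{(h+c_k+2/k)n_k}$ different $\beta_k^+$-names of length $n_k$. Points sharing such a name are at $d_{n_k}$-distance at most $2r_k$.

Fix $\epsilon$. By Lemma 2.2.1(b), for large $k$ we have

$$
I_{n_k}(x,\epsilon)\le(h+c_k+2/k)n_k+k
$$

outside a set of measure $4\cdot2^{-k}$. The Borel–Cantelli lemma gives $\underline h^{\rm loc}(T)\le h+\liminf c_k$.

*Proof of the lower bounds.* We discard the null set of orbits along which some inclusion between cells or balls fails.

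First we control the visits to combs. Put $\bar a=\Sigma_{p_k}a_k/p_k$. Then $\Sigma_n\bar a\le\Sigma_na_k+p_k\max a_k$. So if $n\ge m_k$ and $\Sigma_na_k(x)<(c_k-1/k)n$, the average of $c_k-\bar a$ over the first $n$ iterates of $x$ exceeds $1/(2k)$. By (A$_k$) and the maximal ergodic inequality, the points for which this happens for some $n$ have measure at most $2^{-k}$. Hence for almost every $x$ and all large $k$,

$$
\Sigma_na_k(x)\ge(c_k-1/k)n\quad\text{for all }n\ge m_k. \tag{2}
$$

The partitions $\beta_\ell$ increase and separate points modulo a null set. Therefore $h_\ell:=h_\mu(T,\beta_\ell)$ tends to $h$. Fix $\ell$ and $\delta>0$. Apply Lemma 3.2.1 to $\beta_\ell$, with $4\epsilon<\rho$. For $k\ge\ell$ and $m_k\le n<m_{k+1}$, put

$$
\lambda_k=h_\ell+c_k-1/k-2\delta,
$$

$$
E_n=G_n\cap\{\Sigma_na_k\ge(c_k-1/k)n\}\cap\{I_n(\cdot,\epsilon)\le\lambda_kn\}.
$$

Let $\mathcal N_n$ be the set of $\beta_k^*$-names of length $n$ of points of $E_n$. We estimate its ideal probability.

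By Lemma 2.2.1(a), $E_n$ is covered by at most $2^{\lambda_kn}$ balls $B_n(z,2\epsilon)$. Consider the points of $E_n$ in one of these balls. Two of them cannot visit different teeth of the same comb at the same time $j<n$. So among these points the $\beta_k$-name determines the $\beta_k^*$-name.

If such a point lies in the atom $A$ of $\beta_k^n$, its $\beta_k^*$-name has ideal probability at most $\mu(A)2^{-(c_k-1/k)n}$. Since $\beta_k$ refines $\beta_\ell$, Lemma 3.2.1 bounds the total measure of these atoms $A$ by $2^{-(h_\ell-\delta)n}$. Summing over the balls, the ideal probability of $\mathcal N_n$ is at most

$$
2^{\lambda_kn}\,2^{-(c_k-1/k)n}\,2^{-(h_\ell-\delta)n}=2^{-\delta n}.
$$

Apply (D$_k$) to the event that, for some $n\in[m_k,m_{k+1})$, the prefix of length $n$ belongs to $\mathcal N_n$. We get

$$
\mu\Big(\bigcup_{m_k\le n<m_{k+1}}E_n\Big)\le2^{-k}+\sum_{m_k\le n<m_{k+1}}2^{-\delta n}.
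$$

This is summable in $k$. Together with (2) and the defining property of $G_n$, it shows that for almost every $x$ and all large $k$,

$$
I_n(x,\epsilon)>\lambda_kn\quad\text{whenever }m_k\le n<m_{k+1}.
$$

Take lower and upper limits in $n$, and then let $\delta\to0$ and $\ell\to\infty$. ∎

### 4.3. Placing teeth and tails

Let $S$ be an ergodic map of a non-atomic space $(Y,\nu)$. Conditions (A$_k$) and (B$_k$) will come from the ergodic theorems. For the other two we use the random colouring argument of Abért and Weiss [AW13].

**Lemma 4.3.1.** *Let $\gamma$ be a finite partition of $Y$ into cells, let $Q,N\ge1$ and let $\theta>0$. There is a colouring $\chi:Y\to\{1,\dots,Q\}$ such that the joint law of the $\gamma$-name and the $\chi$-name of length $N$ is within $\theta$ of the product of the law of the $\gamma$-name with the uniform law. In the computable setting, the colour classes are almost decidable and can be computed.*

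*Proof.* Ergodicity and the absence of atoms imply that periodic points form a null set. So for almost every pair $(y,y')$, the $2N$ points $S^jy,S^jy'$ with $j<N$ are distinct. Let $\pi_m$ be the partition generated by the first $m$ balls of the basis. These $2N$ points lie in distinct atoms of $\pi_m$ outside a set of pairs of measure $e_m$, where $e_m\to0$.

Colour the atoms of $\pi_m$ independently and uniformly. For an atom $A$ of $\gamma^N$ and a colour word $u$, let $Z$ be the measure of the points of $A$ with $\chi$-name $u$. Put $z=\nu(A)Q^{-N}$. Fubini's theorem gives

$$
|\mathbb EZ-z|\le e_m,\qquad|\mathbb EZ^2-z^2|\le e_m,
$$

so $\mathbb E(Z-z)^2\le3e_m$. There are finitely many pairs $(A,u)$. Hence for large $m$ some colouring gives distance less than $\theta$. In the computable setting this distance is computable, and a search finds such a colouring. ∎

Suppose $\gamma$ is matched with a $k$-layout. Once the teeth, heads and tails have partners, the four conditions make sense for $S$, since they involve only laws of names.

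**Lemma 4.3.2.** *Let $\gamma$ be a partition of $Y$ into cells, matched with a $k$-layout.*

(a) *Given $n_k$, the partners of the tailed atoms can be split into partners of their heads and tails so that (C$_k$) holds strictly.*

(b) *Given $m_{k+1}$, the partners of the combs can be split into partners of their teeth so that (D$_k$) holds strictly.*

*Proof.* (a) Put $n=n_k$, and apply Lemma 4.3.1 with $Q=2^kn$ and $N=2n$. Let $W$ be the set of points which see colour 1 among their first $n$ iterates. Under the product law, this event is independent of $\gamma$ and has probability $1-(1-1/Q)^n>2^{-k-1}$. Under the same law, the probability of seeing colour 1 in $2n-1$ steps is less than $2^{-k+1}$. So for small enough $\theta$,

$$
\nu(W\cap A)>2^{-k-1}\nu(A)\quad(A\in\gamma),\qquad
\nu\Big(\bigcup_{j<n}S^{-j}W\Big)<2^{-k+1}.
$$

If $A$ is the partner of a tailed atom, the first inequality lets us cut the partner of its tail out of $W\cap A$. The second then gives (C$_k$).

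(b) Take $Q=2^{\max a_k}$ and $N=m_{k+1}$. Split the partner of each comb of order $a$ according to the colour modulo $2^a$. The law of the resulting name is within $\theta$ of the ideal law. Each piece has measure within $\theta$ of the measure $t$ of a tooth of that comb.

Keep from each piece a cell of measure $t-2\theta$, and share the rest equally among the pieces. The measures are now exact. If $b$ is the total number of teeth, we have changed the partition on a set of measure at most $2b\theta$. The law of the name changes by at most $2bN\theta$. It suffices to choose $\theta$ with $(1+2bN)\theta<2^{-k}$ and with $2\theta$ less than every $t$. ∎

## 5. Computable systems

We can now prove the main result.

**Theorem 5.1.** *Let $(X,\mu)$ and $(Y,\nu)$ be non-atomic computable probability spaces, with $(X,\mu)$ failing (F). Let $S$ be an ergodic endomorphism of $(Y,\nu)$ with finite computable entropy $h$. Let $c$ be a non-negative computable real or $\infty$, and let $g:\mathbb N\to\mathbb N$ be computable, non-decreasing and unbounded.*

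*There is an isomorphism $\Phi:Y\to X$ such that $T=\Phi S\Phi^{-1}$ satisfies, at every random point $x$,*

$$
\mathcal K_\mu(x,T)=h,\qquad\underline{\mathcal K}(x,T)=h+c,\qquad\overline{\mathcal K}(x,T)=\infty .
$$

*Moreover, for every random $x$ and every $\epsilon>0$, we have $\mathcal K_n(x,\epsilon)\le n\,g(n)$ for all large $n$.*

*Proof.* Take a computable sequence of positive rationals with $\liminf c_k=c$ and $\limsup c_k=\infty$. We construct layouts $\beta_k$ of $X$ and matched partitions $\gamma_k$ of $Y$, so that the four conditions hold for $S$.

Begin with a 1-layout and any matched partition. By the mean ergodic theorem, a search finds $p_1$ for which (A$_1$) holds strictly. Choose $m_1$. Stage $k$ starts from $\beta_k,\gamma_k,p_k,m_k$ and proceeds in the following order.

1. Compute a $(k+1)$-layout $\alpha$ refining $\beta_k^+$. Let $N_{k+1}$ be the total number of its plain atoms, teeth and heads, and let $O_{k+1}$ be the union of their ideal balls. The combs of $\alpha$ lie in tails of $\beta_k$, because all other atoms of $\beta_k^+$ are $r_k$-small.

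2. Find $n_k$ such that (B$_k$) holds and $g(n_k)\ge\log N_{k+1}+2$. Since $h_\nu(S,\gamma_k)\le h$, the Shannon–McMillan–Breiman and Birkhoff theorems show that all large integers work, with strict bounds on both the measure and the number of atoms. These bounds are semi-decidable because $h$ is computable.

3. Use Lemma 4.3.2(a) to choose partners for the heads and tails of $\beta_k$, obtaining (C$_k$).

4. Split the partners of these tails to match the atoms of $\alpha$ inside them. Every comb of $\alpha$ now has a partner, so $a_{k+1}$ is defined on $Y$. Find $p_{k+1}$ satisfying (A$_{k+1}$), and choose $m_{k+1}$.

5. The partners of the combs of $\beta_k$ have not yet been split. Split them by Lemma 4.3.2(b), obtaining (D$_k$). Then use Lemma 2.3.1(a) to complete a partition of $Y$ matched with $\alpha$.

6. Split the partner of each plain atom of $\alpha$ into finitely many $r_{k+1}$-small cells and a remainder of relative measure less than $2^{-k-1}$. Split the plain atom in the same proportions. This defines $\gamma_{k+1}$ and a layout $\beta_{k+1}$ with the same combs and tailed atoms as $\alpha$.

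Partitions are only refined, so no condition is lost later. By step 6, Lemma 2.3.2 applies and gives an isomorphism $\Phi$. The endomorphism $T=\Phi S\Phi^{-1}$ has entropy $h$ and satisfies the hypotheses of Proposition 4.2.1. Its local entropies are therefore $h+c$ and $\infty$. By Proposition 3.1.2, these are the orbit complexities of every random point. The value of $\mathcal K_\mu$ is given by the theorem of [GHR10] quoted in the introduction.

It remains to prove the growth bound. Represent each $R_k$ by an r.e. open set. For $k\ge2$, the r.e. open set $O_k\cup R_k$ has full measure, so it contains every iterate of a random point $x$. By (C$_k$), the sets

$$
\bigcup_{k\ge m}\ \bigcup_{j<n_k}T^{-j}R_k
$$

have measure at most $2^{-m+2}$, and they yield a Martin-Löf test. Hence for all large $k$, the first $n_k$ iterates of $x$ lie in $O_k$.

Let $n_k\le n<n_{k+1}$, with $k$ large and $r_{k+1}<\epsilon$. The first $n$ iterates are described within $\epsilon$ by naming one of the $N_{k+1}$ balls at each step. The list of balls is computable from $n$. Thus

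$$
\mathcal K_n(x,\epsilon)\le n\lceil\log N_{k+1}\rceil+O(\log n)\le n\,g(n)
$$

for large $n$. ∎

Taking for $S$ the fair-coin shift, and combining with Theorem 3.2.2, we obtain the characterization.

**Corollary 5.2.** *For a non-atomic computable probability space, the following are equivalent:*

1. *condition (F) holds;*
2. *$\overline{\mathcal K}(x,T)=h_\mu(T)$ for every ergodic endomorphism $T$ and every random $x$;*
3. *$\underline{\mathcal K}(x,T)=h_\mu(T)$ for every ergodic endomorphism $T$ and every random $x$.*

## 6. Smooth systems

In this section there is no computability assumption, and all diffeomorphisms are $C^\infty$.

**Theorem 6.1.** *Let $M$ be a connected complete Riemannian manifold without boundary, of dimension at least two. Let $\mu$ be a probability measure with smooth positive density which fails (F). Let $S$ be an ergodic $\mu$-preserving diffeomorphism of finite entropy $h$. For every $c\in[0,\infty]$ there is a $\mu$-preserving diffeomorphism $\Phi$ such that $T=\Phi S\Phi^{-1}$ satisfies*

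$$
\underline h^{\rm loc}(T)=h+c,\qquad\overline h^{\rm loc}(T)=\infty .
$$

We realize the splittings of Lemma 4.3.2 by successive conjugations. Their supports will leave every compact set, so no estimate on derivatives is needed. The tool is a classical approximation lemma from the method of Anosov and Katok [AK70], whose proof we recall.

**Lemma 6.2.** *Let $V\subseteq M$ be open and connected. Let $(A_i)$ and $(A_i')$ be finite Borel partitions of $V$ with $\mu(A_i)=\mu(A_i')$. For every $\theta>0$ there is a $\mu$-preserving diffeomorphism $\psi$, compactly supported in $V$, with $\mu(\psi A_i\triangle A_i')<\theta$ for all $i$.*

*Proof.* Cover all but a small part of $V$ by finitely many disjoint charts in which $\mu$ is Lebesgue measure. Using a fine grid, approximate $A_i$ and $A_i'$ by unions of equally many translates of one small closed cube with rounded corners. The cubes can be taken disjoint within each of the two families. Pair the cubes of $A_i$ with those of $A_i'$.

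Since $V$ is connected and has dimension at least two, the disc theorem gives a compactly supported diffeomorphism $\varphi$ of $V$ which sends each cube to its mate and is a Euclidean isometry near it in the charts. The complement of the first family of cubes is connected. The density $\varphi^*\mu-\mu$ has compact support in this complement and has integral zero. Moser's argument [Mos65] gives a diffeomorphism, compactly supported in the complement, whose composition with $\varphi$ preserves $\mu$. ∎

*Proof of Theorem 6.1.* Choose positive rationals with $\liminf c_k=c$ and $\limsup c_k=\infty$. Fix increasing compact sets $L_k$ whose interiors cover $M$.

By a *domain* we mean a compact submanifold with boundary, of full dimension. Every compact set lies in a domain, and the complement of a domain has finitely many components. A layout is *adapted* to a domain $\Omega$ if each comb and each tailed atom lies in a single component of $M\setminus\Omega$.

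Every finite partition is refined by an adapted $k$-layout. To see this, first refine it by the components of $M\setminus\Omega$ and by a finite partition of $\Omega$ into $r_k$-small sets. Then apply Lemma 4.1.3. No comb can lie in $\Omega$. The tailed atoms lying in $\Omega$ are $r_k$-small, and we declare them plain.

At the start of stage $k$ we shall have a $\mu$-preserving diffeomorphism $\Phi_k$, a domain

$$
\Omega_k\supseteq\Omega_{k-1}\cup L_k\cup\Phi_k(L_k), \tag{3}
$$

an adapted $k$-layout $\beta_k$, and integers $p_k,m_k$. The map $T_k=\Phi_kS\Phi_k^{-1}$ will satisfy strictly (A$_k$) and all conditions of smaller index. We start with $\Omega_0=\emptyset$ and $\Phi_1=\mathrm{id}$, and obtain (A$_1$) from the mean ergodic theorem.

We use repeatedly that the $\pi$-names of $\psi T\psi^{-1}$ have the same law as the $\psi^{-1}\pi$-names of $T$. Stage $k$ has three steps.

*Step 1: the tails.* Choose $n_k$ so that $T_k$ satisfies (B$_k$) strictly. Apply Lemma 4.3.2(a) to $T_k$, with $\beta_k$ matched with itself. Each head or tail lies in the same component of $M\setminus\Omega_k$ as its partner.

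Apply Lemma 6.2 in each component. It gives a $\mu$-preserving diffeomorphism $\psi$, supported outside $\Omega_k$, which nearly sends these partners to the heads and tails and nearly preserves every atom of $\beta_k$. If the errors are small enough, $T'=\psi T_k\psi^{-1}$ satisfies strictly (C$_k$) and all conditions obtained so far.

*Step 2: the next layout.* The combs of $\beta_k$ are bounded, hence relatively compact. In each component of $M\setminus\Omega_k$, choose a bounded connected open set containing the combs of that component. This is possible because the closure of the component is a connected manifold with boundary. Let $U$ be the union of these open sets, and choose a domain

$$
\Omega_{k+1}\supseteq\Omega_k\cup U\cup L_{k+1}\cup\psi\Phi_k(L_{k+1}).
$$

Take a $(k+1)$-layout $\beta_{k+1}$ which refines $\beta_k^+$ and is adapted to $\Omega_{k+1}$. Its combs lie in $R_k$. Choose $p_{k+1}$ so that $T'$ satisfies (A$_{k+1}$) strictly, and choose $m_{k+1}$.

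*Step 3: the teeth.* Apply Lemma 4.3.2(b) to $T'$, again with $\beta_k$ matched with itself. Then apply Lemma 6.2 in the components of $U$. We obtain a $\mu$-preserving diffeomorphism $\psi'$, supported in $U$, which nearly sends the partners of the teeth to the teeth. We also require it to nearly preserve each atom of $\beta_{k+1}$ lying outside the combs of $\beta_k$.

Put $\Phi_{k+1}=\psi'\psi\Phi_k$. The earlier conditions involve only $\beta_k$, $R_k$ and $a_{k+1}$, and $\psi'$ nearly preserves all three. So for small enough errors, $T_{k+1}$ satisfies them strictly, together with (D$_k$). Since $\psi'$ is supported in $\Omega_{k+1}$, it maps this domain onto itself. Hence (3) holds at level $k+1$.

Finally, all corrections from stage $k$ onwards are the identity on $\Omega_k$. By (3), for $j\ge k$ we have $\Phi_j=\Phi_k$ and $\Phi_j^{-1}=\Phi_k^{-1}$ on $L_k$. Both sequences are thus eventually constant on compact sets. Their limits are mutually inverse $\mu$-preserving diffeomorphisms $\Phi$ and $\Phi^{-1}$.

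Let $T=\Phi S\Phi^{-1}$. For each $x$ and $i$, we have $T_j^ix=T^ix$ for all large $j$. The laws of finite names therefore converge. The four conditions are closed, so they hold for $T$ at every level. Proposition 4.2.1 completes the proof. ∎

On Euclidean space, (F) says that the partition into unit cubes has finite entropy. It fails, for instance, for a smooth positive probability density on the plane which is proportional to $(|x|\log|x|)^{-2}$ for large $|x|$.

**Corollary 6.3.** *Let $\mu$ be a probability measure with smooth positive density on the Euclidean plane. If the partition into unit squares has finite entropy, the Brin–Katok formula holds for every ergodic $\mu$-preserving map. Otherwise, for every $c\in[0,\infty]$ there is an ergodic $\mu$-preserving diffeomorphism with entropy $0$, lower local entropy $c$ and infinite upper local entropy.*

*Proof.* Subdividing each square into a fixed number of pieces adds a finite amount of entropy. So in the first case (F) holds, and Theorem 3.2.2 applies. Conversely, (F) gives a finite-entropy partition of diameter less than 1, as in the proof of that theorem. Each of its atoms meets at most four unit squares, so the partition into squares has finite entropy. Hence (F) fails in the second case.

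Any two smooth positive probability densities on the plane are related by a diffeomorphism [GS79]. So $(\mathbb R^2,\mu)$ can be smoothly identified with the open disc with normalized area. The disc carries an ergodic area-preserving diffeomorphism of zero entropy [AK70]. Transfer it to the plane and apply Theorem 6.1. ∎
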